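# Which Diffusions Have Convex Inaction Regions? A Classification for Stationary Fixed-Cost Games of Impulse Control and Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which diffusions turn convex costs into convex inaction regions in games of impulse control and stopping. The state is a smooth non-degenerate diffusion on a convex open subset of $\mathbb R^d$, $d\ge2$. Costs are discounted over an infinite horizon, every impulse incurs the same fee, and the controller must keep the state in a bounded convex solvency region. Without a stopper, the inaction region is convex for all convex data if and only if the covariance is a scalar function $\rho$ times an explicit quadratic matrix field $b$, the drift is a prescribed function of $\rho$ and $b$, and a concavity condition involving the discount rate holds. A stopper adds exactly one condition, the concavity of $\sqrt\rho$. On $\mathbb R^d$, with volatility of linear growth, both classes reduce to the family $dX=(\sigma_0+X\theta^\top)(dB-2\theta\,dt)$.

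## 1. Introduction

This paper concerns the shape of the optimal policy when a controller pays a fixed fee to move a diffusion and an adversary decides when play ends. Mguni [21] studied a finite-horizon game of this kind through a double obstacle quasi-variational inequality. His motivation was to construct policies for an investor who faces transaction costs and the risk of ruin. Related games appear in [6, 7, 23]. The inequality identifies the value but does not say what the policy looks like.

In one dimension that question has a classical answer. With convex costs, the controller waits inside an interval and resets the state when it leaves. This is the content of Scarf's $(s,S)$ theorem [22] and of its Brownian counterparts [9, 15].

In several dimensions there are regularity results for the value [10, 14] and for the free boundary [16]. For driftless Brownian motion with a quadratic loss, the inaction region is a ball in the symmetric case [2] and an ellipsoid under the long-run average criterion [1, 5]. The natural analogue of the interval theorem is that convex costs give a convex inaction region. We determine the smooth non-degenerate diffusions for which this is true.

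## 2. Contribution

We treat the stationary, discounted version of the game, with a pure fixed cost and with ruin forbidden. We give necessary and sufficient conditions on the generator for convexity, both with and without a stopper. We are not aware of an earlier classification over state-dependent diffusions.

The resulting class contains certain stochastic volatility models and mean-reverting processes. For some diffusions convexity holds only above a critical discount rate. For others it holds in every control problem and fails once a stopper is present.

Sufficiency builds on the envelope method of Alvarez, Lasry and Lions [3], a relative of which is applied to free boundaries in [13]. The exponent $1/3$ below is Kennington's exponent for the Poisson equation with a concave source [18]. Potentials $q$ with $q^{-1/2}$ concave occur in Borell's work [4]. For Brownian motion, sufficiency is a short adaptation of these ideas. The general case uses a lift to a constant-coefficient operator in $d+1$ variables, which need not be elliptic.

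Necessity comes from asymptotic expansions of thin inaction regions. They lead to an overdetermined system related to the metrisability equation of projective geometry [11]. The different question of which parabolic equations preserve convexity of their initial data is settled in [17, 20].

### The Dynamics

The uncontrolled state evolves in an open convex set $S\subset\mathbb R^d$ according to $dX=\mu(X)dt+\sigma(X)dB$, where $B$ is a Brownian motion. Its generator is
$$\mathcal L=\tfrac12\operatorname{tr}(aD^2)+\mu\cdot\nabla,\qquad a=\sigma\sigma^\top .$$
Player I applies impulses $\pi=(\tau_j,\xi_j)_{j\ge1}$, so that
$$X_t=x+\int_0^t\mu(X_s)ds+\int_0^t\sigma(X_s)dB_s+\sum_j\xi_j1_{\{\tau_j\le t\}},$$
and must keep $X$ in a solvency region $A$. Player II chooses a stopping time $\tau$. Player I minimises, and player II maximises,
$$J[x;\pi,\tau]=\mathbb E\Big[\int_0^\tau e^{-rt}f(X_t)dt+k\sum_je^{-r\tau_j}1_{\{\tau_j\le\tau\}}+e^{-r\tau}G(X_\tau)1_{\{\tau<\infty\}}\Big].$$
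As in [21], an impulse at time $\tau$ takes effect before the game ends.

### Standing Assumptions

**A.1.** The coefficients $\mu,\sigma$ are smooth on $S$, the matrix $a$ is positive definite on $S$, and $r>0$.

**A.2.** The set $A$ is non-empty, bounded, open and convex, with $\bar A\subset S$. The functions $f,G$ are convex and Lipschitz on $\bar A$, and $k>0$.

The objects in A.1 are fixed. A *convex game* is any choice of $(A,f,G,k)$ satisfying A.2. A *convex control problem* is a choice of $(A,f,k)$ with player II absent, so that $\tau=\infty$.

### Notation

We write $\partial_e$ for the derivative in direction $e$, $t_+=\max(t,0)$, $(\operatorname{div}a)_i=\sum_j\partial_ja_{ij}$ and $P=r-\mathcal L$.

## 3. Statement of Main Results

Proposition 4.3 shows that each problem has a value $V$. With $M=k+\min V$, it is optimal for player I to wait in the *inaction region*
$$\mathcal C=\{x\in A:V(x)<M\}$$
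and to jump to a minimiser of $V$ on leaving it.

Given a symmetric matrix $b_0$, a vector $v$ and a real number $c$, put
$$b(x)=b_0+xv^\top+vx^\top+c\,xx^\top,\qquad \mathcal B=\tfrac12\operatorname{tr}(bD^2)-2(v+cx)\cdot\nabla+3c .$$
Consider the following conditions on $S$.

**B.1.** For some $(b_0,v,c)$ and some smooth $\rho>0$,
$$a=\rho\,b,\qquad \mu=b\nabla\rho-2\rho\,(v+cx).$$

**B.2.** The function $q=(r+\mathcal B\rho)/\rho$ either vanishes identically, or is positive with $q^{-1/2}$ concave.

**B.3.** The function $\sqrt\rho$ is concave.

**Theorem 3.1.** *Let $d\ge2$ and assume A.1.*

1. *The inaction region is convex in every convex control problem if and only if B.1 and B.2 hold.*
2. *The inaction region is convex in every convex game if and only if B.1, B.2 and B.3 hold.*

*Under the respective conditions, $[\rho(M-V)]^{1/3}$ is concave on $\mathcal C$. No exponent larger than $1/3$ works for all convex data.*

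**Corollary 3.2.** *Let $d\ge2$ and $S=\mathbb R^d$. Assume A.1 and that $\sigma$ has at most linear growth. Then each convexity property in Theorem 3.1 holds if and only if $\mathcal L$ is the generator of*
$$dX=(\sigma_0+X\theta^\top)(dB-2\theta\,dt)\tag{3.1}$$
*for some $\sigma_0\in\mathbb R^{d\times(d+1)}$ and $\theta\in\mathbb R^{d+1}$. In that case all sublevel sets of $V$ are convex.*

For $b=I+cxx^\top$, the metric $b^{-1}/\det b$ is the spherical, Euclidean or hyperbolic metric, according to the sign of $c$, in Beltrami's coordinates with straight geodesics. All three geometries occur in the classification.

**Examples 3.3.** Throughout, $d\ge2$.

- On $\{x_d>0\}$, consider $dX=e_d\,dt+\sqrt{X_d}\,dB$ and $dX=2X_de_d\,dt+X_d\,dB$. Here $b=I$, with $(\rho,q)=(x_d,\,r/x_d)$ and $(x_d^2,\,(r+1)/x_d^2)$ respectively. Conditions B.1–B.3 hold for every $r$.
- On the unit ball, $dX=-2X\,dt+\sqrt{1-|X|^2}\,dB$ has $b=I$, $\rho=1-|x|^2$ and $q=(r-d)/\rho$. Both convexity properties hold exactly when $r\ge d$.
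- On the unit ball, $a=I-xx^\top$ and $\mu=2x$ give $\rho=1$ and $q=r-3$. Both properties hold exactly when $r\ge3$.
- Take $b=I$ and $\rho=1+e^{\sqrt{2r}\,x_1}$, so that $q=r$ and B.3 fails. Every convex control problem has a convex inaction region, but some convex game does not.
- The Black–Scholes covariance $a_{ij}=\Gamma_{ij}x_ix_j$ on the positive orthant, with $\Gamma$ positive definite, violates B.1 for every drift. Indeed, B.1 implies an identity of the form (6.1), which would force $\eta_j=\Gamma_{ij}x_j$ for all $i,j$.

### Organisation

After the definitions, Section 4 reduces the game to a double obstacle problem. Section 5 proves the classification. Two technical proofs are given in the appendix.

### Definitions

A control $\pi$ is *admissible* if the $\tau_j$ are non-decreasing stopping times tending to infinity, each $\xi_j$ is $\mathcal F_{\tau_j}$-measurable, and $X_t\in A$ for all $t\ge0$. Left limits of $X$ may lie on $\partial A$. The intervention operator is $\mathcal M\phi=k+\inf_A\phi$.

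### Strategies

A strategy $\beta$ for player II maps admissible controls to stopping times. It must be non-anticipative: where two controls produce the same state path on $[0,t]$, the corresponding events $\{\beta\le t\}$ agree almost surely.

## 4. Preliminaries

### Value Functions

The upper and lower values are
$$V^-(x)=\inf_\pi\sup_\tau J[x;\pi,\tau],\qquad V^+(x)=\sup_\beta\inf_\pi J[x;\pi,\beta(\pi)],$$
and $V^+\le V^-$. Their equality is a result of a standard type (compare [23]). We prove it because we need the representation that comes with it.

Let $g$ be Lipschitz on $\bar A$, and let $\psi$ be Lipschitz or identically $+\infty$. Consider
$$\min\{u,\ \max[Pu-g,\ u-\psi]\}=0\ \text{ in }A,\qquad u=0\ \text{ on }\partial A.\tag{4.1}$$
A *subsolution* is an upper semicontinuous $u$ that satisfies $u\le\psi$ and $Pu\le g$ wherever $u>0$. A *supersolution* is a lower semicontinuous $u\ge0$ that satisfies $Pu\ge g$ wherever $u<\psi$. Differential inequalities are meant in the viscosity sense. For $C^{1,1}$ functions it suffices to check them almost everywhere [19].

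**Lemma 4.1.** *Let $O\subset A$ be open. A subsolution in $O$ that lies below a supersolution on $\partial O$ does so throughout $O$. Problem (4.1) has a unique continuous solution.*

*Proof.* The operator is degenerate elliptic and increases in $u$ at rate at least $\min(r,1)$. Since $\mu,\sigma$ are Lipschitz on $\bar A$, it satisfies the structure condition of the comparison theorem [8, Theorem 3.3 and Example 3.6].

Zero is a subsolution. The classical solution of $P\bar u=\max g_+$ with zero boundary values is a supersolution. It exists because $A$ satisfies an exterior sphere condition [12, Theorem 6.13]. Perron's method [8, Theorem 4.1] gives a continuous solution between them. ∎

**Lemma 4.2.** *Let $u\in C(\bar A)$ satisfy $Pu\le g$ in an open set $O\subset A$. Then, between impulses and until exit from $O$, the process $e^{-rt}u(X_t)+\int_0^te^{-rs}g(X_s)ds$ is a submartingale. If $Pu\ge g$, it is a supermartingale.*

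The proof is in the appendix. For $M\in\mathbb R$, let $u_M$ solve (4.1) with $g=rM-f$ and $\psi=M-G$. In a control problem take $\psi=+\infty$.

**Proposition 4.3.** *Under A.1 and A.2 there is a unique $M$ with $\max u_M=k$. The value exists and equals $V=M-u_M$. It solves*
$$\max\{\min[rV-\mathcal LV-f,\ V-G],\ V-\mathcal MV\}=0,$$
*with $G=-\infty$ in a control problem. It is optimal for player I to jump to a minimiser of $V$ whenever the state leaves $\mathcal C=\{u_M>0\}$, and for player II to stop on entering $\{V\le G\}$.*

*Proof.* Comparison gives $u_M\le u_{M+\delta}\le u_M+\delta$ for $\delta>0$. We have $u_M=0$ when $rM\le\min f$. Any non-negative function in $C_c^\infty(A)$ is a subsolution for large $M$. Hence some $M$ has $\max u_M=k$. For $V=M-u_M$ we then have $\mathcal MV=M$, and the displayed equation is (4.1) rewritten.

For an admissible control put
$$Y_t=e^{-rt}V(X_t)+\int_0^te^{-rs}f(X_s)ds+k\sum_{\tau_j\le t}e^{-r\tau_j}.$$

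Let $\pi^*$ be the stated control, with an impulse at time zero if $x\notin\mathcal C$. The waiting times after the first impulse are positive, independent and identically distributed, so $\pi^*$ is admissible. The state stays in $\mathcal C$, where $PV\ge f$ and $V\ge G$. Each impulse lowers $V$ by exactly $k$. Lemma 4.2 and Fatou's lemma give
$$J[x;\pi^*,\tau]\le\mathbb EY_\tau\le V(x)\quad\text{for every }\tau.$$

Now let $\pi$ be arbitrary, and let $\beta^*$ be the entry time of $\{V\le G\}$. Before $\beta^*$ the state lies in a set where $PV\le f$. Impulses do not decrease $Y$, because the oscillation of $V$ is $k$. Stop $Y$ at $\beta^*\wedge\tau_j\wedge j$ and let $j\to\infty$, using bounded and monotone convergence. Since $V(X_{\beta^*})\le G(X_{\beta^*})$ on $\{\beta^*<\infty\}$, we obtain $V(x)\le J[x;\pi,\beta^*]$.

Thus $V^-\le V\le V^+$. Finally, $M=k+\min V$ is unique. ∎

**Remark 4.4.** Conversely, let $g,\psi$ be concave, with a solution $u\not\equiv0$ of (4.1). Then $u=M-V$ for the data $f=-g$, $G=-\psi$, $k=\max u$, with $M=0$. Theorem 3.1 is therefore a statement about $\{u>0\}$ for concave $g$ and $\psi$. Since $u\le\max g_+/r$, a large constant $\psi$ has the same effect as $\psi=+\infty$. Hence convexity for games implies convexity for control problems.

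**Remark 4.5.** The region $\mathcal C$ is always connected. At a maximum of $u$ over a component of $\mathcal C$ we have $g>0$ and $\psi>0$. The convex set $A\cap\{g>0,\psi>0\}$ lies in $\mathcal C$, because a zero of $u$ there would contradict the supersolution property. In particular, for $d=1$ every diffusion satisfying A.1 has convex inaction regions.

## 5. A Viscosity Theoretic Approach

The argument has four steps.

1. Under B.1–B.3, an envelope of $(\rho u)^{1/3}$ yields a subsolution. This gives sufficiency.
2. For an inaction region of thickness $\varepsilon$, the displacement of the boundary at order $\varepsilon^2$ forces B.1.
3. The displacement at order $\varepsilon^3$ forces B.2.
4. A stopping obstacle of height $\varepsilon^3$ forces B.3.

We first record two identities. Under B.1, the product rule gives
$$Pu=(q-\mathcal B)(\rho u).\tag{5.1}$$
Next, set
$$Q=\begin{pmatrix}b_0&-v\\-v^\top&c\end{pmatrix},\qquad F(x,t)=t^3\phi(x/t).$$
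At $t=1$ we have $F_{xx}=D^2\phi$, $F_{xt}=2\nabla\phi-D^2\phi\,x$ and $F_{tt}=6\phi-4x\cdot\nabla\phi+x\cdot D^2\phi\,x$. By homogeneity,
$$\tfrac12\operatorname{tr}(QD^2F)(tx,t)=t\,\mathcal B\phi(x).\tag{5.2}$$
In particular, $\mathcal B$ maps polynomials of degree at most three to affine functions.

The quadratic form $Q$ takes the value $n\cdot b(x)n$ at $(n,-n\cdot x)$. It is therefore positive definite on $(x,1)^\perp$ for each $x\in S$, although it may be indefinite on $\mathbb R^{d+1}$.

### Sufficiency

**Proposition 5.1.** *Assume B.1 and B.2, and let $g$ be concave. Suppose that $\psi=+\infty$, or that $\psi$ is concave and B.3 holds. If $u$ solves (4.1), then $\mathcal C=\{u>0\}$ is convex and $w=(\rho u)^{1/3}$ is concave on it.*

*Proof.* Let $K=\bar{\mathcal C}$ and define
$$W(x)=\max\{t_0w(x_0)+t_1w(x_1):\ x_i\in K,\ t_i\ge0,\ t_0+t_1=1,\ t_0x_0+t_1x_1=x\},$$
with $W(x)=0$ if there is no such representation. Then $W$ is upper semicontinuous and $W\ge w$. Since $A$ is convex, $W=0$ on $\partial A$. It suffices to show that $W^3/\rho$ is a subsolution. Comparison then gives $W=w$, which proves both assertions.

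If $\psi$ is finite, then $(\rho\psi)^{1/3}=(\sqrt\rho)^{2/3}\psi^{1/3}$ is concave on the convex set $\{\psi\ge0\}\supset K$. Hence $W^3/\rho\le\psi$ wherever $W>0$.

Let a smooth $\chi$ touch $W$ from above at $\bar x\in A$, where $\bar w:=W(\bar x)>0$. By (5.1), we must prove
$$(q-\mathcal B)(\chi^3)(\bar x)\le g(\bar x).\tag{5.3}$$
If $\bar w=w(\bar x)$, this is the subsolution property of $u$. Otherwise, a maximising representation of $\bar x$ has $t_0,t_1>0$ and $x_0\ne x_1$.

*Step 1: homogeneous jets.* Write $\hat\phi(x,t)=t\phi(x/t)$. Let $\hat K=\{t(x,1):t>0,\ x\in K\}$, and put
$$z_i=t_i(x_i,1),\quad \bar z=z_0+z_1,\quad w_i=\hat w(z_i),\quad p=\nabla\hat\chi(\bar z),\quad Z=D^2\hat\chi(\bar z).$$
Then $w_0+w_1=\bar w$ and $Z\bar z=0$.

The function $\hat w(y_0)+\hat w(y_1)-\hat\chi(y_0+y_1)$ has a local maximum over $\hat K\times\hat K$ at $(z_0,z_1)$. Fix $\delta>0$. The theorem of sums [8, Theorem 3.2] gives limiting superjets $(p,X_i)$ of $\hat w$ at $z_i$, relative to $\hat K$, such that
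$$e_0\cdot X_0e_0+e_1\cdot X_1e_1\le(e_0+e_1)\cdot Z(e_0+e_1)+\delta(|e_0|^2+|e_1|^2)\tag{5.4}$$
for all $e_0,e_1\in\mathbb R^{d+1}$.

At the cost of doubling $\delta$, we may assume $X_iz_i=0$. To see this, let $(p',X)$ be a superjet at a point $z$. Homogeneity gives $p'\cdot z=\hat w(z)$ and $z\cdot Xz\ge0$. Set
$$Y=X+\delta I,\qquad X'=Y-\frac{(Yz)(Yz)^\top}{z\cdot Yz}.$$
Then $X'\le Y$ and $X'z=0$. Write nearby points of $\hat K$ as $z+h=(1+\lambda)(z+h')$ with $h'\cdot Yz=0$. Homogeneity gives
$$\hat w(z+h)\le p'\cdot(z+h)+\tfrac12h\cdot X'h+o(|h|^2),$$
so $(p',X')$ is a superjet. The operation is continuous in $(z,X)$, so it applies to limiting superjets too.

*Step 2: the inequalities at $x_0$ and $x_1$.* We claim that
$$t_iq(x_i)w(x_i)^3-\tfrac32w_i^2\operatorname{tr}(QX_i)-3w_i\,p\cdot Qp\le t_ig(x_i).\tag{5.5}$$

Suppose $w_i>0$. A superjet of $\hat w$ whose matrix annihilates the base point is the second-order jet of the homogeneous extension of a superjet of $w$. So (5.5) follows from (5.1), (5.2) and the subsolution property of $u$, on passing to the limit.

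Suppose $w_i=0$. We must show $g(x_i)\ge0$. Varying only $y_i$ in the local maximum gives $u(x)\le C|x-x_i|^3$ near $x_i$, where $u$ is extended by zero outside $A$.

If $g(x_i)<0$, choose $\gamma>0$ and then $R>0$ so small that $CR^3<\gamma R^2/4$ and
$$g+\gamma\mathcal L|\cdot-y|^2<0\quad\text{on }A\cap B_R(x_i),\quad\text{for all }y\in B_R(x_i).$$
Take $y\in\mathcal C$ with $|y-x_i|<R/2$. The function $u-\gamma|\cdot-y|^2$ is positive at $y$ and negative on $\partial B_R(x_i)$. Its maximum over the ball is therefore attained at an interior point lying in $\mathcal C$. The subsolution inequality gives $ru<0$ there, a contradiction. This proves (5.5).

*Step 3: the trace inequality.* We show that
$$\operatorname{tr}\big(Q(w_0^2X_0+w_1^2X_1-\bar w^2Z)\big)\le O(\delta).\tag{5.6}$$
Let $E=\operatorname{span}(z_0,z_1)$. The form $Q$ is positive definite on $E^\perp$, so there is a $Q$-orthogonal projection $\Lambda$ onto $E^\perp$. Split $Q=Q'+Q''$, where as quadratic forms
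$$Q'(n)=Q(\Lambda n),\qquad Q''(n)=Q(n-\Lambda n).$$

The matrix $Q'$ is positive semidefinite. Taking $e_i=w_ie$ in (5.4) gives $w_0^2X_0+w_1^2X_1\le\bar w^2Z+O(\delta)I$. This proves (5.6) with $Q'$ in place of $Q$.

The matrix $Q''$ annihilates $E^\perp$, so $Q''=\sum_{i,j}\alpha_{ij}z_iz_j^\top$ with $\alpha$ symmetric. If $n$ is orthogonal to one of $z_0,z_1,\bar z$, then so is $n-\Lambda n$, and hence $Q''(n)\ge0$. It follows that
$$\alpha_{11}\ge0,\qquad\alpha_{00}\ge0,\qquad\bar\alpha:=\alpha_{00}-2\alpha_{01}+\alpha_{11}\ge0 .$$
Since $X_iz_i=0$ and $Z\bar z=0$,
$$\operatorname{tr}(Q''X_0)=\alpha_{11}\,z_1\cdot X_0z_1,\quad \operatorname{tr}(Q''X_1)=\alpha_{00}\,z_0\cdot X_1z_0,\quad \operatorname{tr}(Q''Z)=\bar\alpha\,z_0\cdot Zz_0 .$$
Apply (5.4) to $(z_1,-z_1)$, $(-z_0,z_0)$ and $(z_0,0)$. The first two traces are at most $O(\delta)$ and the third is at least $-O(\delta)$. This proves (5.6).

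*Step 4: summation.* If $q>0$, Hölder's inequality and B.2 give
$$\bar w^3\le\Big(\sum t_iq(x_i)w(x_i)^3\Big)\Big(\sum t_iq(x_i)^{-1/2}\Big)^2\le\frac1{q(\bar x)}\sum t_iq(x_i)w(x_i)^3 .$$
If $q\equiv0$, these terms are absent. Add the inequalities (5.5), use (5.6) and the concavity of $g$, and let $\delta\to0$. The result is
$$q(\bar x)\bar w^3-\tfrac32\bar w^2\operatorname{tr}(QZ)-3\bar w\,p\cdot Qp\le g(\bar x).$$
By (5.2), this is (5.3). ∎

### Necessity

The three tests share a common setting. Fix a point of $S$ and a hyperplane $\Pi$ through it. Use affine coordinates $x=(s,x')$ centred at that point, with $\Pi=\{s=0\}$. Let $A$ be the ball of radius $3R$ about the origin, with $\bar A\subset S$, and let $D=\{|x'|\le R\}$.

Let $y(x')$ be affine and positive on $\bar A$, and put
$$\zeta(x')=N(|x'|^2-R^2)_+^8,\qquad \Psi(\lambda,h)=\tfrac13\lambda^3-h\lambda^2+\tfrac43h^3=\tfrac13(2h-\lambda)^2(h+\lambda).$$
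The function $\zeta$ is convex and vanishes exactly on $D$. On $\bar A$, it and its first two derivatives are $O(\zeta^{3/4})$. We take $N$ large, so that the barriers containing $\zeta$ vanish for $|x'|\ge2R$. All these objects are fixed before we let $\varepsilon\to0$.

We repeatedly use one observation. Suppose $\mathcal C$ is convex and its slices $\{s:(s,x')\in\mathcal C\}$ are non-empty for $x'\in D$. Then their upper endpoint is concave on $D$ and their lower endpoint is convex.

**Lemma 5.2.** *Suppose every convex control problem has a convex inaction region. For $n\ne0$ set*
$$\alpha_n=n\cdot an,\qquad m_n=\frac{\mu\cdot n}{\alpha_n}-\frac{an\cdot\nabla\alpha_n}{\alpha_n^2}.$$
*Then throughout $S$,*
$$\partial_e\Big(\frac{an}{\alpha_n}\Big)=-\frac{m_n}4\,e,\qquad \partial_em_n=0\qquad\text{whenever }e\cdot n=0.\tag{5.7}$$

*Proof.* Take $s=n\cdot x$ up to a constant, and write $\alpha=a_{11}$, $m=m_n$ and $\nu=(a_{12},\dots,a_{1d})/\alpha$. Then
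$$P(U/\alpha)=-\tfrac12U_{ss}-\nu\cdot\nabla_{x'}U_s-mU_s+(\text{terms with no }s\text{-derivative of }U).$$
In the following formulas, $m$ and $\nu$ are evaluated on $\Pi$.

Let $h(x')$ be $O(\varepsilon)$ together with its first three derivatives. Put
$$\kappa=-\tfrac13(mh+4\nu\cdot\nabla h),\qquad\lambda=|s|-\kappa s,$$
$$U[h]=(2h-\lambda)_+^2\Big[\frac{h+\lambda}3+\Big(\frac\kappa2-\frac{mh}6\Big)s-\frac m6s|s|\Big].$$
For small $\varepsilon$, this function is positive on the layer $\{\lambda<2h\}$ and zero elsewhere. It is $C^{1,1}$, since $\Psi_\lambda(0,h)=0$.

In the layer, $s=O(\varepsilon)$, and $U$ and its tangential derivatives are $O(\varepsilon^3)$. For $s>0$,
$$\begin{aligned}\tfrac12U_{ss}&=s-h+\kappa(2h-3s)+\Big(\frac\kappa2-\frac{mh}6\Big)(3s-4h)-\frac m6(4h^2-12hs+6s^2)+O(\varepsilon^3)\\&=s-h+2s\,\nu\cdot\nabla h-m(s^2-2hs)+O(\varepsilon^3),\end{aligned}$$
while
$$\nu\cdot\nabla_{x'}U_s+mU_s=-2s\,\nu\cdot\nabla h+m(s^2-2hs)+O(\varepsilon^3).$$
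Reflection in $\Pi$ reverses the signs of $m,\nu,\kappa$ and gives the case $s<0$. Thus, in the layer,
$$P(U[h]/\alpha)=h-|s|+O(\varepsilon^3).$$

Solve (4.1) with $\psi=+\infty$ and the concave function $g=\varepsilon(y-\zeta)-|s|$. Let $h_\pm=\varepsilon(y-\zeta)\pm\varepsilon^{5/2}$. Outside the layer of $h_+$ we have $2|s|\ge\lambda\ge2h_+$, so $g\le0$ there. Comparison gives, for small $\varepsilon$,
$$U[h_-]\le\alpha u\le U[h_+].\tag{5.8}$$
Over $D$, the endpoints of the slices of $\mathcal C$ are therefore
$$\pm2\varepsilon y-\tfrac23\varepsilon^2\big(my^2+4y\,\nu\cdot\nabla y\big)+O(\varepsilon^{5/2}).$$
The same correction appears at both endpoints. Hence $my^2+4y\,\nu\cdot\nabla y$ is both convex and concave on $D$, and so it is affine.

Apply this to $y=y_0+\ell$, with $\ell\ne0$ linear and $y_0$ any large constant. Comparing powers of $y_0$ shows that
$$m,\qquad 2m\ell+4\nu\cdot\nabla\ell,\qquad \ell\,(m\ell+4\nu\cdot\nabla\ell)$$
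are all affine. The first two show that $m\ell+4\nu\cdot\nabla\ell$ is a polynomial, and the third then shows that it is constant. So $m\ell$ is affine, and $m$ is constant. Since $\ell$ is arbitrary, $mx'+4\nu$ is constant as well. This is (5.7). ∎

**Lemma 5.3.** *If $d\ge2$, then (5.7) implies B.1.*

The proof is in the appendix. Under B.1, the entry $b_{11}$ is constant on $\Pi$. In the next two proofs we rescale $s$ so that this constant is one.

**Lemma 5.4.** *Let $d\ge2$ and assume B.1. If every convex control problem has a convex inaction region, then B.2 holds.*

*Proof.* Let $h=\varepsilon y$. By (5.2), $\mathcal B(s^3)=3s$, and
$$g_0:=-\mathcal B\,\Psi(|s|,h)=-|s|+\mathcal B\big(hs^2-\tfrac43h^3\big)$$
is the sum of $-|s|$ and an affine function. Since $\mathcal B(ys^2)=y$ on $\Pi$, we have $g_0=h-|s|+O(\varepsilon|s|+\varepsilon^3)$. Solve (4.1) with $\psi=+\infty$ and the concave function $g=g_0-\varepsilon\zeta$.

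Let $\Phi(\lambda,H)$ be the homogeneous polynomial of degree five defined by
$$\tfrac12\Phi_{\lambda\lambda}=\Psi-\tfrac23H^3,\qquad \Phi=\Phi_\lambda=0\ \text{ at }\lambda=2H.$$
The mean of $\Psi(\cdot,H)$ over $[0,2H]$ is $\frac23H^3$, so $\Phi_\lambda(0,H)=0$. With $q_0=q(0,x')$, $\theta_+=\frac12$ and $\theta_-=2$, put
$$H_\pm=h-\tfrac23q_0h^3-\theta_\pm\varepsilon\zeta\pm\varepsilon^{7/2},\qquad U_\pm=(\Psi+q_0\Phi)(|s|,H_\pm)\,1_{\{|s|<2H_\pm\}}.$$
For small $\varepsilon$, these functions are $C^{1,1}$ and positive in their layers.

Write $H=H_\pm$. The difference $H-h$ and its first two derivatives are $O(\varepsilon\zeta^{3/4}+\varepsilon^3)$. In the layer, therefore,
$$-\mathcal B\,\Psi(|s|,H)=g_0+\mathcal B\big[(H-h)s^2-\tfrac43(H^3-h^3)\big]=g_0+H-h+O(\varepsilon^2\zeta^{3/4}+\varepsilon^4),$$
$$qU_\pm-\mathcal B(q_0\Phi)=\tfrac23q_0H^3+O(\varepsilon^4)=\tfrac23q_0h^3+O(\varepsilon^3\zeta+\varepsilon^4).$$
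Adding these,
$$(q-\mathcal B)U_\pm-g=(1-\theta_\pm)\varepsilon\zeta\pm\varepsilon^{7/2}+O(\varepsilon^2\zeta^{3/4}+\varepsilon^4).$$
Since $\varepsilon^2\zeta^{3/4}\le\varepsilon^{1/4}(\varepsilon\zeta+\varepsilon^4)$, the right side has sign $\pm$ for small $\varepsilon$.

Outside the layer of $U_+$,
$$g\le\varepsilon\big[y-\zeta-\tfrac32(y-\zeta/2)_+\big]+O(\varepsilon^3)<0,$$
because the bracket is continuous and strictly negative on $\bar A$. By (5.1) and comparison, $U_-\le\rho u\le U_+$.

Over $D$, the upper endpoint of the slices of $\mathcal C$ is thus
$$2\varepsilon y-\tfrac43\varepsilon^3q_0y^3+O(\varepsilon^{7/2}).$$
Hence $qy^3$ is convex on $D$.

Every line lies in a hyperplane. Differentiate twice along a line, choosing $y=1$ and $y'=t$ at the base point and taking $R$ small. This gives $q''+6tq'+6t^2q\ge0$ for all real $t$. Therefore $q\ge0$ and $3(q')^2\le2qq''$.

The last inequality says that $q^{-1/2}$ is concave on every segment where $q>0$. A concave function cannot tend to $+\infty$ at a finite endpoint. So $q$ is either positive everywhere or identically zero. ∎

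**Lemma 5.5.** *Let $d\ge2$ and assume B.1. If every convex game has a convex inaction region, then B.3 holds.*

*Proof.* Solve (4.1) with $g=-s$ and $\psi=\frac43\varepsilon^3y$. Put $H=(\rho(0,x')y)^{1/3}$ and
$$h_-=\varepsilon(H-\zeta)-\varepsilon^{3/2},\qquad h_+=\varepsilon H+\varepsilon^{3/2},\qquad\lambda_\pm=s+h_\pm\mp\varepsilon^{3/2}.$$
For $h>0$, the function $\Psi(\cdot,h)$ is non-negative on $[-h,2h]$, vanishes at both ends, and has maximum $\frac43h^3$ at zero. Where $s=O(\varepsilon)$,
$$(q-\mathcal B)\Psi(\lambda_\pm,h_\pm)=g\pm\varepsilon^{3/2}+O(\varepsilon^2),\qquad \tfrac43h_-^3\le\rho\psi\le\tfrac43h_+^3 .$$

Let $U_-=\Psi(\lambda_-,h_-)$ where $-h_-<\lambda_-<2h_-$, and $U_-=0$ elsewhere. Then $U_-/\rho$ is a subsolution with compact support in $A$, so $U_-\le\rho u$.

Let $U_+=\Psi(\lambda_+,h_+)$ with $\lambda_+$ truncated to $[0,2h_+]$. This function is $C^{1,1}$. Consider it on $O=A\cap\{s>-N'\varepsilon\}$, with $N'>1+\max H$.

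- Where $\lambda_+\le0$, we have $U_+\ge\rho\psi$.
- Where $0<\lambda_+<2h_+$, we have $(q-\mathcal B)U_+\ge g$.
- Where $\lambda_+\ge2h_+$, we have $U_+=0$ and $g<0$.

Thus $U_+/\rho$ is a supersolution in $O$. It dominates $u$ on $\partial O$, because $u\le\psi$ and $u=0$ on $\partial A$. Hence $\rho u\le U_+$ in $O$.

Over $D$, the upper endpoint of the slices of $\mathcal C$ is therefore $\varepsilon H+O(\varepsilon^{3/2})$. So $H=(\sqrt\rho)^{2/3}y^{1/3}$ is concave on $D$. Along a given line, choose $y$ tangent to $\sqrt\rho$ at the base point. There $H''=\frac23(\sqrt\rho)''$, which proves B.3. ∎

*Proof of Theorem 3.1.* Sufficiency and the concavity statement follow from Propositions 4.3 and 5.1. Necessity follows from Remark 4.4 and Lemmas 5.2–5.5.

For the exponent, assume B.1. Then $\alpha/\rho$ is constant on $\Pi$. By (5.8), $\varepsilon^{-3}(\rho u)(0,x')$ converges on $D$ to a positive multiple of $y^3$. If $y$ is non-constant and $\gamma>1/3$, then $y^{3\gamma}$ is not concave. Hence $(\rho u)^\gamma$ is not concave for small $\varepsilon$. ∎

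The inaction regions in Lemmas 5.2 and 5.4 are compactly contained in $A$. So when B.1 or B.2 fails, convexity already fails in a problem where the solvency constraint does not bind.

*Proof of Corollary 3.2.* The process (3.1) satisfies B.1–B.3 with $\rho=1$, $b_0=\sigma_0\sigma_0^\top$, $v=\sigma_0\theta$, $c=|\theta|^2$ and $q=r+3c$. Concavity of $(M-V)^{1/3}$ on $\mathcal C$ then makes all sublevel sets of $V$ convex.

Conversely, assume B.1 and B.2 on $\mathbb R^d$. A positive concave function on $\mathbb R^d$ is constant, so $q$ is constant. The vectors $(n,-n\cdot x)$ are dense in $\mathbb R^{d+1}$, so $Q$ is positive semidefinite. Factorising $Q$ gives
$$b=(\sigma_0+x\theta^\top)(\sigma_0+x\theta^\top)^\top,$$
and $\mathcal B-3c$ is the generator of a process $X^0$ of the form (3.1).

Put $\gamma=q-3c$. Since $(q-\mathcal B)\rho=r$, the process
$$e^{-\gamma t}\rho(X^0_t)+r\int_0^te^{-\gamma s}ds$$
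is a positive local martingale. Its expectation stays bounded, which forces $\gamma>0$.

Now $\rho=\operatorname{tr}a/\operatorname{tr}b$. If $\theta\ne0$, then $\rho$ is bounded. If $\theta=0$, then $\rho$ has at most quadratic growth and $X^0$ is a Brownian motion. In both cases the process above is a martingale and $e^{-\gamma t}\mathbb E\rho(X_t^0)\to0$. Hence $\rho\equiv r/\gamma$. Absorbing this constant into $Q$ gives (3.1). ∎

## 6. Appendix

*Proof of Lemma 4.2.* Let $O'$ be a smooth open set with closure in $O$. Choose smooth $u_n$ with $u\le u_n\le u+n^{-2}$. Let $h_n$ be the classical solution of
$$(P+n)h_n=g+nu_n\ \text{ in }O',\qquad h_n=u\ \text{ on }\partial O'.$$
At a positive interior maximum of $u-h_n$, the viscosity inequality would give $r(u-h_n)+n(u_n-h_n)\le0$, which is impossible. Thus $u\le h_n$, and so $Ph_n\le g+1/n$.

By the Feynman–Kac formula, $h_n\to u$ pointwise and boundedly on $\bar O'$. Apply Itô's formula to $h_n$, let $n\to\infty$, and then let $O'$ increase to $O$. The supermartingale statement follows by changing signs. ∎

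*Proof of Lemma 5.3.* Put $\eta=(\operatorname{div}a-\mu)/(d+3)$. We first show that, for a smooth field $\omega$ and all vectors $e$,
$$\partial_ea=(\omega\cdot e)\,a+e\eta^\top+\eta e^\top,\qquad m_n=-\frac{4\,\eta\cdot n}{\alpha_n}.\tag{6.1}$$

Both (5.7) and (6.1) are invariant under linear changes of coordinates. We may therefore work at a point where $a=I$. Write $T_e=\partial_ea$ there. For $|n|=1$ and $e\perp n$, (5.7) reads
$$T_en-(n\cdot T_en)\,n=-\tfrac14m_ne,\qquad\text{where } m_n=\mu\cdot n-n\cdot T_nn.\tag{6.2}$$
Take the scalar product with $e$ and sum over an orthonormal basis of $n^\perp$. This gives
$$(\operatorname{div}a)\cdot n-n\cdot T_nn=-\tfrac14(d-1)m_n,$$
and hence $m_n=-4\eta\cdot n$.

Let $R_e=T_e-e\eta^\top-\eta e^\top$. By (6.2), every non-zero vector of $e^\perp$ is an eigenvector of $R_e$. So $R_e$ is scalar on $e^\perp$ and, being symmetric, has $e$ as an eigenvector.

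The quadratic map $e\mapsto R_ee$ thus satisfies $e_j(R_ee)_i=e_i(R_ee)_j$. By divisibility of polynomials, $R_ee=(\omega\cdot e)e$ for some vector $\omega$. Consequently
$$R_e-(\omega\cdot e)I=l(e)\big(I-ee^\top/|e|^2\big),$$
and taking traces shows that $l$ is linear. The $(1,2)$ entry $-l(e)e_1e_2/|e|^2$ is linear in $e$ and vanishes on two distinct hyperplanes. It is therefore zero, so $l=0$. This proves (6.1), and taking traces there shows that $\omega$ is smooth.

For $e\cdot n=0$, (6.1) gives $\partial_e\alpha_n=(\omega\cdot e)\alpha_n$. The condition $\partial_em_n=0$ then becomes $n\cdot(\partial_e\eta-(\omega\cdot e)\eta)=0$. A linear map that preserves every line is scalar, so for some smooth function $\gamma$,
$$\partial_e\eta=(\omega\cdot e)\eta+\gamma e .$$
Differentiating (6.1) in a direction $\tilde e$ now gives
$$\begin{aligned}\partial_{\tilde e}\partial_ea={}&(\partial_{\tilde e}\omega\cdot e)\,a+(\omega\cdot e)(\omega\cdot\tilde e)\,a+\gamma(e\tilde e^\top+\tilde ee^\top)\\&+(\omega\cdot e)(\tilde e\eta^\top+\eta\tilde e^\top)+(\omega\cdot\tilde e)(e\eta^\top+\eta e^\top).\end{aligned}$$
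The left side, and the sum of all terms on the right except the first, are symmetric in $(e,\tilde e)$. Hence $D\omega$ is symmetric. As $S$ is convex, $\omega=\nabla\log\rho$ for a smooth $\rho>0$.

Set $b=a/\rho$, $\bar\eta=\eta/\rho$ and $c=\gamma/\rho$. Then
$$\partial_eb=e\bar\eta^\top+\bar\eta e^\top,\qquad\partial_e\bar\eta=c\,e .$$
Equality of mixed derivatives gives $(\partial_{\tilde e}c)e=(\partial_ec)\tilde e$. Since $d\ge2$, $c$ is constant. Therefore $\bar\eta=v+cx$ and $b=b_0+xv^\top+vx^\top+cxx^\top$.

Finally, $\operatorname{div}b=(d+1)\bar\eta$, and so
$$\mu=\operatorname{div}a-(d+3)\eta=b\nabla\rho-2\rho(v+cx).$$
This is B.1. ∎

## 7. Conclusion

For smooth non-degenerate diffusions in dimension at least two, and for stationary discounted problems with a pure fixed cost, we have found the exact conditions under which convex data always give a convex inaction region. The covariance must be proportional to a quadratic field from projective geometry, and the drift is then prescribed. The discount rate and the stopper each impose one concavity condition.

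Finite horizons, size-dependent intervention costs, jumps and degenerate noise are not covered. When the conditions fail, the theorem supplies convex data with a non-convex inaction region. It does not decide convexity for a particular cost, such as a quadratic one.
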